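# Efficient Credit Scoring for Every Client from Dynamic Networked Information

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies credit scoring when clients form links by homophily with respect to the scores that the lender publishes. For this model, Li, Wang, Djehiche and Hu (2020) state that their recursive estimator has mean square error below the inverse degree for middle-class clients of a large, uniformly distributed population. Firstly, we show that this statement is only approximate, because their estimator is inconsistent. Secondly, we construct a recursive estimator that attains the exact information bound, to first order, for every client of an arbitrary dispersed population. The remainder is explicit, and the bound holds for every population size, meeting probability and horizon. Thirdly, matching lower bounds show that no lender who publishes accurate scores can improve the constant, and they give the slower optimal rate when dispersion is not assumed and the meeting probability is below one. Finally, in the bulk of a uniform population, the error after $t$ periods is below the inverse degree by the factor $t\,\mathrm{Li}_{3/2}(\nu)/\nu$, where $\nu$ is the meeting probability. At $\nu=1$ this factor is $\zeta(3/2)\,t\approx2.61\,t$.

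## 1. Introduction

A lender can learn about a client from the client's financial ties, since such ties tend to join people of similar creditworthiness. Wei et al. (2016) quantified this effect in a static model, and Sewe et al. (2019) filtered the credit quality of a borrower from ego-network data. Li et al. (2020) introduced a model with feedback. The lender publishes scores, the clients form a network on the basis of these scores, and the lender uses the network to correct them.

The main result of Li et al. (2020, Theorem 4.5) concerns constant scores that are uniformly distributed on $[0,M]$. It states that, as the number $N$ of clients grows, their estimator becomes unbiased for scores in $[3,M-3]$, with mean square error (MSE) at most $1/n_i(t)$. Here $n_i(t)$ is the current degree of the client. Several questions remain. Other clients, other populations and finite networks are not covered. The proof uses a three-sigma approximation. Moreover, the benchmark $1/n_i(t)$ ignores absent links, so it is not the information bound of the model.

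Efficient estimators are known for related problems. Xie and Xu (2023) estimate the latent positions of a static random dot product graph with growing degrees. Zhang and Guo (2023) attain the Cramér–Rao bound by a two-step recursion for saturated observations under feedback, and arXiv:2612.22214 gives a projection-free recursion for binary observations. These recursive results concern a monotone response, assume excitation conditions on the regressors, and let time tend to infinity. In the scoring model the link probability is not monotone in the unknown score. The regressors are the estimates of the other clients, so excitation has to be proved and can fail. In addition, $N$ may grow while the horizon stays fixed. We know of no earlier efficiency result for this model.

Three results are obtained in this paper.

1. A recursive estimator has MSE at most $(1+C\omega)/\mathcal I_i(t)$ (Theorem 4.6). Here $\mathcal I_i(t)$ is the Fisher information of a lender who knows the other clients' scores and publishes them from the second period on. The remainder $\omega$ is $O((\nu Nt)^{-1/8})$, apart from a term for near ties when $\nu$ is close to one. The only assumption on the population is a lower bound on its variance.
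2. The constant one is optimal (Theorem 4.9). Without the variance assumption, the same algorithm has MSE of order at most $(\nu Nt)^{-1/2}$, and its published scores attain the minimax rate for each $\nu<1$ (Theorems 4.3 and 4.10).
3. In the uniform case with $M\ge6$, the inverse-degree bound holds for all scores in $(0,M)$ from the fourth period on, and from the second if $\nu=1$. In the bulk it is improved by the factor $t\,\mathrm{Li}_{3/2}(\nu)/\nu$ (Corollary 4.11).

Several ingredients are borrowed. The correction of a preliminary estimate is Le Cam's one-step method (van der Vaart, 1998, Section 5.7), used recursively as in Zhang and Guo (2023). Our convex preliminary loss follows the idea of interaction screening (Vuffray et al., 2016), and it is minimized by implicit updates (Toulis and Airoldi, 2017). Forced dispersion at a fourth-root rate, and the self-bounding argument of Theorem 4.10, come from dynamic pricing (den Boer and Zwart, 2014; Keskin and Zeevi, 2014).

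Section 2 sets up the model, and Section 3 examines the earlier estimator. Section 4 presents the new algorithm and its analysis. Section 5 evaluates the constants, and Section 6 concludes.

## 2. Mathematical model

### 2.1. Network modeling

There are $N\ge3$ clients with true scores $x=(x_1,\dots,x_N)$. Let $\mathcal F_t$ be generated by the networks of periods $1,\dots,t$. At the start of period $t$ the lender publishes an $\mathcal F_{t-1}$-measurable vector $y(t)\in[0,M]^N$. Given $\mathcal F_{t-1}$, the directed links $g_{ij}(t)$, $i\ne j$, are independent Bernoulli variables with
$$
\Pr(g_{ij}(t)=1\mid\mathcal F_{t-1})=p(x_i-y_j(t)),\qquad p(d)=\nu e^{-d^2/2}. \tag{1}
$$
The bound $M$ and the meeting probability $\nu\in(0,1]$ are known. Write $\mathcal N_i(t)=\{j:g_{ij}(t)=1\}$ and $n_i(t)=|\mathcal N_i(t)|$. The set $\mathcal N_i(t)$ also determines the absent links, so using them requires no new data.

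**Assumption 1.** The scores $x\in[0,M]^N$ are constant. The initial estimates $\hat x(0)\in[0,M]^N$ are fixed and arbitrary.

Random scores and initial estimates are handled by conditioning. Moving scores are treated in Corollary 4.7.

For $y\in\mathbb R^N$, let $\mu_i(y)$ and $\sigma_i(y)^2$ be the mean and variance of the $N-1$ numbers $y_j$, $j\neq i$, both with divisor $N-1$. The function $\sigma_i$ is a seminorm.

**Assumption 2.** For the client $i$ under study, $\sigma_i(x)\ge\sigma>0$.

The lender does not need to know $\sigma$.

### 2.2. Problem formulation

One potential link at distance $d$ carries the Fisher information
$$
J(d)=\frac{p'(d)^2}{p(d)(1-p(d))}=\frac{d^2p(d)}{1-p(d)},
$$
with $J(0)=2$ if $\nu=1$. Put $d_{ij}(1)=x_i-y_j(1)$, and $d_{ij}(s)=x_i-x_j$ for $s\ge2$. Our benchmark is
$$
\mathcal I_i(t)=\sum_{s=1}^t\sum_{j\ne i}J(d_{ij}(s)). \tag{2}
$$
The aim is to reach MSE $1/\mathcal I_i(t)$ for all clients at once, although no score is known.

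The remainder is expressed, for $0<\eta\le1$, through
$$
\omega_i(t,\eta)=\sqrt\eta+\max_{s\le t}\frac1{N-1}\sum_{j\ne i}\chi_\eta(d_{ij}(s)),
\qquad \chi_\eta(d)=\frac{\eta}{\eta+1-\nu+d^2}. \tag{3}
$$
We always have $\omega_i\le2$. If $\nu<1$, then $\omega_i\le\sqrt\eta+\eta/(1-\nu)$. If $\nu=1$, the second term of $\omega_i$ measures the fraction of scores nearly tied with $x_i$. For a given population it tends to zero with $\eta$ when no $d_{ij}(s)$ vanishes.

Throughout, $\|\cdot\|_q$ is the $L^q$ norm, $q\ge2$, and
$$
\lambda=\nu(N-1),\qquad m_t=1+\lambda t,\qquad \delta_t=m_t^{-1/4},\qquad \kappa=e^{-M^2/2}.
$$
Since $m_s\ge(s/t)m_t$ for $s\le t$,
$$
\delta_{s-1}\le2\delta_s\quad(s\ge2),\qquad \sum_{s=1}^t\delta_s^a\le 8t\delta_t^a\quad(0<a\le7/2). \tag{4}
$$

Positive constants $c,C$ may change from line to line. They depend only on $M$, the design parameter $\varepsilon$ below, the moment order $q$, and $\sigma$ when Assumption 2 is used. They never depend on $N,\nu,t,x$ or $\hat x(0)$.

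## 3. Limits of neighbor averaging

For constant scores, Li et al. (2020) publish $\tilde x(t-1)$ and update it by
$$
\begin{aligned}
\tilde x_i(t)&=\tilde x_i(t-1)+\tilde P_i(t)\sum_{j\in\mathcal N_i(t)}\big(\tilde x_j(t-1)-\tilde x_i(t-1)\big),\\
\tilde P_i(t)^{-1}&=\tilde P_i(t-1)^{-1}+n_i(t).
\end{aligned} \tag{5}
$$
We take $\tilde P_i(0)=P_0>0$. In this section only, publications may leave $[0,M]$. Their theorem concerns the following setting.

**Assumption 3.** The score $x_i\in(0,M)$ is fixed, and the other scores are independent and uniform on $[0,M]$. Moreover, $\tilde x_j(0)=x_j+\sqrt{P_0}Z_j$, where the $Z_j$ are standard normal and independent of each other and of the scores.

**Proposition 3.1.** *(a) Under Assumption 3, as $N\to\infty$, the error $\tilde x_i(1)-x_i$ converges in probability to*
$$
\beta(x_i)=\frac{\phi(x_i/\varsigma)-\phi((M-x_i)/\varsigma)}{\varsigma\,[\Phi(x_i/\varsigma)-\Phi((x_i-M)/\varsigma)]},\qquad \varsigma^2=1+P_0,
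$$
*where $\phi$ and $\Phi$ are the standard normal density and distribution function. This limit is nonzero unless $x_i=M/2$.*

*(b) For any fixed $N$, scores and initial values, all the $\tilde x_i(t)$ converge almost surely to one common limit as $t\to\infty$.*

*Proof.* (a) Let $Y$ have the law of $\tilde x_j(0)$, $j\ne i$, and put $\psi(u)=\mathbb E\,p(u-Y)$. The pairs $(g_{ij}(1),\tilde x_j(0))$ are i.i.d. By the law of large numbers, the error converges to
$$
\frac{\mathbb E[(Y-x_i)p(x_i-Y)]}{\mathbb E\,p(x_i-Y)}=\frac{\psi'(x_i)}{\psi(x_i)}.
$$
By Gaussian convolution, $\psi(u)$ is proportional to $\Phi(u/\varsigma)-\Phi((u-M)/\varsigma)$.

(b) Update (5) is a convex combination with self-weight $\tilde P_i(t)/\tilde P_i(t-1)\ge\tilde P_i(t)/P_0$. Hence the intervals spanned by the estimates are nested. Let $L_t$ be their lengths.

With conditional probability at least $a=p(L_0)^{N-1}$, every other client links to client 1 in period $t$. In that case every update gives $\tilde x_1(t-1)$ a weight of at least $b/t$, where $b=\min(1,P_0^{-1})/(P_0^{-1}+N)$. Thus $L_t\le(1-b/t)L_{t-1}$ on this event, and $\mathbb EL_t\le L_0\prod_{s\le t}(1-ab/s)\to0$. Since $L_t$ is nonincreasing, it tends to zero almost surely. ∎

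For $x_i\ne M/2$, part (a) shows that the MSE stays bounded away from zero while $1/n_i(1)\to0$. Theorem 4.5 of Li et al. (2020) is therefore an approximation, even in the middle class. An exact result needs a different estimator.

## 4. Efficient recursive scoring

### 4.1. Scoring framework

Fix $\varepsilon\in(0,1]$. For $0<\eta\le1$ define
$$
w_\eta(d)=\frac{-d}{1-p(d)+\eta},\qquad J_\eta(d)=w_\eta(d)p'(d)=\frac{d^2p(d)}{1-p(d)+\eta}.
$$

**Algorithm 1.** Start from $z_i(0)=\hat x_i(0)$, $A_i(0)=1$ and $B_i(0)=G_i(0)=0$. Period $t\ge1$ has four steps.

1. **Publication.** Put $\rho=\varepsilon\delta_{t-1}$. If $\min_i\sigma_i(\hat x(t-1))\ge\rho M/6$, publish $y(t)=\hat x(t-1)$. Otherwise, spread the scores by publishing
$$
y_j(t)=(1-\rho)\hat x_j(t-1)+\rho Mr_j/N,
$$
where $r_j\in\{1,\dots,N\}$ is the increasing rank of $\hat x_j(t-1)$, with ties broken by index.

2. **Network formation.** The clients form links according to (1).

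3. **Preliminary estimate.** For each $i$, with $\mu=\mu_i(y(t))$, put
$$
\begin{aligned}
\ell_{i,t}(z)&=\sum_{j\in\mathcal N_i(t)}\exp\big\{\tfrac12(z-y_j(t))^2-\tfrac12(z-\mu)^2\big\},\\
z_i(t)&=\arg\min_{z\in[0,M]}\big\{\tfrac12A_i(t-1)(z-z_i(t-1))^2+\ell_{i,t}(z)\big\},\\
A_i(t)&=A_i(t-1)+\kappa\sum_{j\in\mathcal N_i(t)}(y_j(t)-\mu)^2 .
\end{aligned} \tag{6}
$$

4. **Score correction.** For each $i$, let $\zeta_t=z_i(t-1)$ if $t\ge2$, and $\zeta_1=z_i(1)$. With $d_j=\zeta_t-y_j(t)$, put
$$
\begin{aligned}
B_i(t)&=B_i(t-1)+\sum_{j\ne i}J_{\delta_t}(d_j),\\
G_i(t)&=G_i(t-1)+\sum_{j\ne i}\big[J_{\delta_t}(d_j)\zeta_t+w_{\delta_t}(d_j)\big(g_{ij}(t)-p(d_j)\big)\big].
\end{aligned} \tag{7}
$$
Let $\hat x_i(t)$ be the projection of $G_i(t)/B_i(t)$ onto $[z_i(t)-\delta_t,z_i(t)+\delta_t]\cap[0,M]$.

Only four numbers per client are carried between periods. Lemmas 4.1 and 4.5 imply that $B_i(t)>0$.

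**Lemma 4.1.** *For all $i,j$ and $t\ge1$,*
$$
y_j(t)\in[0,M],\qquad|y_j(t)-\hat x_j(t-1)|\le M\delta_{t-1},\qquad\sigma_i(y(t))\ge\varepsilon M\delta_{t-1}/6 .
$$

*Proof.* Only the last claim, after spreading, needs an argument. In that case $|y_j-y_k|\ge\rho M|r_j-r_k|/N$. A variance is a fixed multiple of the sum of squared pairwise differences. Any $N-1$ distinct integers have variance at least $N(N-2)/12\ge N^2/36$. The claim follows. ∎

### 4.2. The preliminary estimator

The likelihood of (1) can have several local maxima. The loss in (6) avoids this difficulty, because it is convex and its expected derivative vanishes at the true score. The accuracy of $z_i(t)$ is governed by the predictable quantity
$$
V_i(t)=\lambda\sum_{s=1}^t\sigma_i(y(s))^2 .
$$

**Lemma 4.2.** *Under Assumption 1, for all $r>0$ and $v\ge0$,*
$$
\Pr\big(|z_i(t)-x_i|\ge r,\ V_i(t)\ge v\big)\le5e^{-cr^2v}.
$$

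*Proof.* We may assume $r\le M$. Drop the index $i$ from $z,A,V,\ell$, and write $e_t=z(t)-x_i$ and $h_j=y_j(t)-\mu$.

The exponent in (6) equals $h_j^2/2-(z-\mu)h_j$. It is affine in $z$ and lies in $[-M^2/2,M^2/2]$ for $z\in[0,M]$. The function $F$ minimized in (6) therefore has $F''\ge A(t)$ on $[0,M]$. Optimality gives $F'(z(t))(x_i-z(t))\ge0$, so $A(t)e_t^2\le F'(x_i)(x_i-z(t))$. Hence
$$
A(t)|e_t|\le|A(t-1)e_{t-1}-\ell_t'(x_i)|. \tag{8}
$$

Next, $\ell_t'(x_i)=\sum_{j\ne i}b_jg_{ij}(t)$ with predictable coefficients satisfying $|b_j|\le|h_j|/\kappa$. With $p_j=p(x_i-y_j(t))\in[\kappa\nu,\nu]$, the Gaussian factors cancel:
$$
\sum_{j\ne i}b_jp_j=-\nu e^{-(x_i-\mu)^2/2}\sum_{j\ne i}h_j=0 .
$$
Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain for $0\le\theta\le\kappa/M$
$$
\mathbb E\big[e^{\pm\theta\ell_t'(x_i)}\mid\mathcal F_{t-1}\big]\le\exp\big\{\theta^2(V(t)-V(t-1))/\kappa^2\big\}.
$$
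By (8), the process $S_t=\cosh(\theta A(t)e_t)\exp\{-\theta^2V(t)/\kappa^2\}$ is thus a supermartingale, and $S_0\le2$.

It remains to compare $A$ with $V$. Write $A(t)=1+\kappa W(t)$. Since $1-e^{-u}\ge u/2$ on $[0,1]$,
$$
\mathbb E\big[e^{-g_{ij}(t)h_j^2/M^2}\mid\mathcal F_{t-1}\big]\le e^{-\kappa\nu h_j^2/(2M^2)} .
$$
So $\exp\{(\kappa V(t)/2-W(t))/M^2\}$ is a supermartingale started at one. Markov's inequality gives
$$
\Pr\big(A(t)<\kappa^2V(t)/4,\ V(t)\ge v\big)\le e^{-\kappa v/(4M^2)}. \tag{9}
$$

Take $\theta=\alpha r$ with $\alpha=\min(\kappa^4/8,\kappa/M^2)$. On the event where $|e_t|\ge r$, $A(t)\ge\kappa^2V(t)/4$ and $V(t)\ge v$, we have $S_t\ge\frac12\exp(\alpha\kappa^2r^2v/8)$. This event has probability at most $4\exp(-\alpha\kappa^2r^2v/8)$. Adding (9) and using $r\le M$ completes the proof. ∎

### 4.3. Performance analysis

#### 4.3.1. Estimation error

We first control the feedback loop with no assumption on the population.

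**Theorem 4.3.** *Under Assumption 1, for every $j$ and $t\ge0$,*
$$
\|\hat x_j(t)-x_j\|_q+\|y_j(t+1)-x_j\|_q\le C\delta_t. \tag{10}
$$
*If Assumption 2 holds for every client, then $\Pr(y(t+1)\ne\hat x(t))\le C\delta_t^q$. In particular, almost surely the published scores equal the estimates in all but finitely many periods.*

*Proof.* Lemma 4.1 gives the deterministic bound $V_j(t)\ge c\lambda t\delta_t^2\ge c(\delta_t^{-2}-1)$. Errors are at most $M$, so Lemma 4.2 yields
$$
\Pr(|z_j(t)-x_j|\ge r)\le Ce^{-cr^2/\delta_t^2}.
$$
Hence $\|z_j(t)-x_j\|_q\le C\delta_t$. Now (10) follows from $|\hat x_j(t)-z_j(t)|\le\delta_t$ and Lemma 4.1.

For the second claim we may assume $\varepsilon M\delta_t/6\le\sigma/2$, since otherwise $\delta_t\geq c$ and the bound is trivial. Spreading then requires $\sigma_i(\hat x(t)-x)\ge\sigma/2$ for some $i$. This implies
$$
\frac1{N-1}\sum_{j=1}^N(\hat x_j(t)-x_j)^2\ge\sigma^2/4.
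$$
The left side has $L^{q/2}$ norm at most $C\delta_t^2$. Apply Markov's inequality, and then the Borel–Cantelli lemma with $q>4$. ∎

The published scores thus inherit the dispersion of the true scores. This improves the rate of the preliminary estimator.

**Lemma 4.4.** *Let Assumption 1 hold, and also Assumption 2 if $t\ge2$. There is $c_0>0$ such that, for $t\ge1$,*
$$
\Pr(V_i(t)<c_0\lambda t)\le C\delta_t^{2q},\qquad\|z_i(t)-x_i\|_q+\|\zeta_t-x_i\|_q\le C\delta_t^2 .
$$

*Proof.* Put $\Delta_s=(N-1)^{-1}\sum_{j\ne i}(y_j(s)-x_j)^2$. For $s\ge2$ we have $\sigma_i(y(s))^2\ge\sigma^2/2-\Delta_s$, while $\sigma_i(y(1))\ge\varepsilon M/6$. Thus, for a suitable $c_0$,
$$
\frac{V_i(t)}{\lambda t}\ge2c_0-\frac1t\sum_{s=2}^t\Delta_s .
$$
By (10) and (4), the last term has $L^q$ norm at most $C\delta_t^2$. Markov's inequality gives the first claim. Lemma 4.2 then gives
$$
\mathbb E|z_i(t)-x_i|^q\le C\min\{1,(\lambda t)^{-q/2}\}+C\delta_t^{2q}\le C\delta_t^{2q}.
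$$
The bound for $\zeta_t$ follows from (4). ∎

The next estimates are uniform in $\nu$. This includes $\nu=1$, where the likelihood score is unbounded.

**Lemma 4.5.** *For $0<\eta\le1$ and $|d|,|d'|\le M$,*
$$
|w_\eta^{(k)}(d)|\le C\eta^{-(k+1)/2}\qquad(k=0,1,2), \tag{11}
$$
$$
\tfrac12\kappa\nu d^2\le J_\eta(d)\le J(d)\le C\nu,\qquad w_\eta(d)^2p(d)(1-p(d))\le J_\eta(d), \tag{12}
$$
$$
|J_\eta(d')-J(d)|+|J(d')-J(d)|\le C\nu\big(|d'-d|/\sqrt\eta+\chi_\eta(d)\big). \tag{13}
$$

*Proof.* We have $1-p(d)\ge\max(1-\nu,\kappa d^2/2)$. Hence $D=1-p+\eta$ satisfies
$$
c(\eta+1-\nu+d^2)\le D\le2,\qquad|D'|\le|d|\le C\sqrt D,\qquad|D''|\le1 .
$$
This gives (12). Differentiating $w_\eta=-d/D$ gives $|w_\eta^{(k)}|\le CD^{-(k+1)/2}$, and hence (11). Differentiating $J_\eta=d^2p/D$ gives $|J_\eta'|\le C\nu/\sqrt\eta$. Finally, $0\le J-J_\eta=J\eta/D\le C\nu\chi_\eta$ and $|\chi_\eta'|\le1/\sqrt\eta$. The last three bounds imply (13). ∎

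We can now state the main result.

**Theorem 4.6 (Efficiency for every client).** *Let Assumption 1 hold, and also Assumption 2 if $t\ge2$. For all $N\ge3$, $\nu\in(0,1]$ and $t\ge1$, Algorithm 1 satisfies*
$$
\mathbb E(\hat x_i(t)-x_i)^2\le\frac{1+C\,\omega_i(t,\delta_t)}{\mathcal I_i(t)}. \tag{14}
$$
*The MSE is also at most $C/m_t$. If $\nu<1$, then $\omega_i(t,\delta_t)\le m_t^{-1/8}+m_t^{-1/4}/(1-\nu)$.*

*Proof.* Write $m=m_t$, $\delta=\delta_t$, $\omega=\omega_i(t,\delta)$, $\mathcal I=\mathcal I_i(t)$, $B=B_i(t)$ and $G=G_i(t)$. We have $\sum_{j\ne i}(u-y_j)^2\ge(N-1)\sigma_i(y)^2$ for every $u$. Together with (12), this gives
$$
c\lambda t\le\mathcal I\le C\lambda t,\qquad B\ge\kappa V_i(t)/2. \tag{15}
$$
If $\lambda t<1$, then $\omega\ge2^{-1/8}$ and both MSE bounds are trivial. So assume $\lambda t\ge1$, which gives $cm\le\mathcal I\le Cm$. It then suffices to prove (14).

*Step 1: decomposition.* Put
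$$
\xi_s(z)=\sum_{j\ne i}w_{\delta_s}(z-y_j(s))\big[g_{ij}(s)-p(x_i-y_j(s))\big],\qquad\Xi=\sum_{s=1}^t\xi_s(x_i).
$$
By (7), $G-Bx_i=\Xi+R$, where
$$
R=\sum_{s=1}^t[\xi_s(\zeta_s)-\xi_s(x_i)]+\sum_{s=1}^tT_s
$$
and, with $y_j=y_j(s)$,
$$
T_s=\sum_{j\ne i}w_{\delta_s}(\zeta_s-y_j)\big[p(x_i-y_j)-p(\zeta_s-y_j)-p'(\zeta_s-y_j)(x_i-\zeta_s)\big].
$$

*Step 2: the remainder.* Taylor's formula and (11) give $|T_s|\le C\lambda\delta_s^{-1/2}(\zeta_s-x_i)^2$. By Lemma 4.4 and (4),
$$
\Big\|\sum_sT_s\Big\|_2\le C\lambda\sum_s\delta_s^{7/2}\le C\delta^{-1/2}.
$$

For $s\ge2$ the point $\zeta_s$ is predictable, so the terms $\xi_s(\zeta_s)-\xi_s(x_i)$ are martingale differences. By (11), the second moment of their sum is at most
$$
C\lambda\sum_s\delta_s^{-2}\,\mathbb E(\zeta_s-x_i)^2\le C\lambda\sum_s\delta_s^2\le C\delta^{-2}.
$$

The point $\zeta_1$ depends on the first network, so this term needs a uniform bound. We use Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12): martingale differences $X_k$ for a filtration $(\mathcal G_k)$ satisfy
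$$
\mathbb E\Big(\sum_kX_k\Big)^4\le C\,\mathbb E\Big(\sum_k\mathbb E[X_k^2\mid\mathcal G_{k-1}]\Big)^2+C\sum_k\mathbb EX_k^4. \tag{16}
$$
Together with (11), it gives $\|\xi_1'(z)\|_4+\|\xi_1''(z)\|_4\le C\delta_1^{-3/2}m_1^{1/2}$ for each $z\in[0,M]$. Since
$$
\sup_{[0,M]}|\xi_1'|\le\int_0^M\big(|\xi_1'|/M+|\xi_1''|\big)\,dz,
$$
the supremum obeys the same $L^4$ bound. We also have $\|\zeta_1-x_i\|_4\le Cm_1^{-1/2}$. Hölder's inequality therefore gives $\|\xi_1(\zeta_1)-\xi_1(x_i)\|_2\le C\delta_1^{-3/2}$.

Altogether,
$$
\|R\|_2\le C\delta^{-3/2}=C\sqrt{m\delta}. \tag{17}
$$

*Step 3: the information.* By (10), (4) and Lemma 4.4, both $\zeta_s-y_j(s)$ and $x_i-y_j(s)$ are within $C\delta_s$ of $d_{ij}(s)$ in $L^4$. Also $\chi_{\delta_s}\le(\delta_s/\delta)\chi_\delta$ for $s\le t$. Summing (13) with $\eta=\delta_s$ and using (4), we obtain
$$
\|B-\mathcal I\|_4\le Cm\omega,\qquad\mathbb E\,\Xi^2\le\mathbb E\sum_{s,j}J_{\delta_s}(x_i-y_j(s))\le\mathcal I+Cm\omega. \tag{18}
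$$
The middle inequality uses (12) and the orthogonality of the terms of $\Xi$.

Now reveal the links one at a time, period by period. Each term of $\Xi$ has conditional variance at most $C\nu$ and fourth moment at most $C\nu\delta^{-2}$. Hence (16) gives $\|\Xi\|_4\le C\sqrt m$.

*Step 4: conclusion.* Let $\Omega=\{V_i(t)\ge c_0\lambda t,\ |z_i(t)-x_i|\le\delta\}$. Lemma 4.4 with $q=5$ gives $\Pr(\Omega^c)\le C\delta^5=C\delta/m$. On $\Omega$ we have $B\ge cm$ by (15), and the projection interval contains $x_i$. Therefore, on $\Omega$,
$$
|\hat x_i(t)-x_i|\le\frac{|\Xi+R|}{B}\le\frac{|\Xi|}{\mathcal I}+\frac{C|\Xi|\,|B-\mathcal I|}{m^2}+\frac{C|R|}{m}.
$$
By (17), (18) and Hölder's inequality, the right side has $L^2$ norm at most $(1+C\omega)/\sqrt{\mathcal I}$. Square this bound, use $\omega\le2$, and add $M^2\Pr(\Omega^c)$ to obtain (14). ∎

**Remark 1.** For $\nu$ bounded away from one, efficiency requires only $\nu Nt\to\infty$. This covers a single large network, three clients observed for a long time, and sparse networks whose expected degree per period tends to zero.

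The case $t=1$ needs no assumption on the population, so it also applies when the scores move.

**Corollary 4.7 (Moving scores).** *Let $x(t)$ be any process in $[0,M]^N$. Suppose that the links follow (1) with $x(t)$ in place of $x$, conditionally on $x(t)$ and the past. In every period, run the first period of Algorithm 1 afresh, starting from any prediction in $[0,M]^N$. Then, for every $i$ and $t$,*
$$
\mathbb E\big[(\hat x_i(t)-x_i(t))^2\mid x(t),\text{past}\big]\le\min\bigg\{\frac{1+C\omega}{\sum_{j\ne i}J(x_i(t)-y_j(t))},\ \frac C{1+\lambda}\bigg\},
$$
*where $\omega$ is $\omega_i(1,\delta_1)$ evaluated at $x(t)$ and $y(t)$.*

*Proof.* Apply Theorem 4.6 conditionally, with horizon one. ∎

#### 4.3.2. Lower bounds

A competing lender may change both the estimator and the publication rule. We use the van Trees inequality (Gill and Levit, 1995) in the following form. By the *sine prior* on an interval $[a,a+L]$ we mean the density $\varpi(u)=(2/L)\sin^2(\pi(u-a)/L)$.

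**Lemma 4.8.** *Let $x_i$ have the sine prior on an interval of length $L$, independently of the other scores. For any publication rule and any $\mathcal F_t$-measurable estimator $T$,*
$$
\mathbb E(T-x_i)^2\ge\Big(\frac{4\pi^2}{L^2}+\mathbb E\sum_{s=1}^t\sum_{j\ne i}J(x_i-y_j(s))\Big)^{-1}.
$$

*Proof.* By Jensen's inequality we may condition on the other scores and on any independent randomization by the lender. There are finitely many network histories $H$, and each determines the publications. Its probability $f(H\mid u)$ under $x_i=u$ is smooth in $u$. It depends on $u$ only through the factors for the links $g_{ij}(s)$, $j\ne i$, and these factors are positive except at finitely many $u$.

For every other $u$, the score $\partial_u\log f$ is a sum of martingale differences with conditional variances $J(u-y_j(s))$. Integration by parts gives
$$
\mathbb E\big[(T-u)\,\partial_u\log(\varpi f)\big]=1.
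$$
The Cauchy–Schwarz inequality and $\int\varpi'^2/\varpi=4\pi^2/L^2$ finish the proof. ∎

**Theorem 4.9 (Optimality of the constant).** *Fix $x,i,t$ as in Theorem 4.6, and let $\eta\in[\delta_t,1]$. Let $U\subset[0,M]$ be an interval of length $M\eta$ containing $x_i$. Write $\mathbb E_u$ for expectation when $x_i$ is replaced by $u$. Consider any rule with the same first publication as Algorithm 1 and with*
$$
\sup_{u\in U}\frac1{(N-1)t}\sum_{s=2}^t\sum_{j\ne i}\mathbb E_u|y_j(s)-x_j|\le K\eta. \tag{19}
$$
*Then every $\mathcal F_t$-measurable estimator $T$ satisfies*
$$
\sup_{u\in U}\mathbb E_u(T-u)^2\ge\frac{1-C(1+K)\,\omega_i(t,\eta)}{\mathcal I_i(t)} .
$$

*Proof.* The claim is trivial if $\lambda t<1$. Otherwise $\mathcal I_i(t)\ge cm_t$ by (15). Give $u$ the sine prior on $U$. Since $\eta^{-4}\le m_t$, the prior term in Lemma 4.8 is at most $Cm_t\eta^2$. By (13) and (19),
$$
\mathbb E\sum_{s,j}J(u-y_j(s))\le\mathcal I_i(t)+C(1+K)m_t\,\omega_i(t,\eta).
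$$
Apply Lemma 4.8 and the inequality $1/(1+a)\ge1-a$. ∎

**Remark 2.** Condition (19) says that the published scores are approximately correct. It excludes a lender who publishes false scores as an experiment. Algorithm 1 satisfies it with $\eta=\delta_t$ and $K=C$, by (10) and (4). For this $\eta$ and $\lambda t\ge1$, moving $x_i$ within $U$ changes $\mathcal I_i(t)$ by a factor $1+O(\omega_i)$, by (13). It changes $\omega_i$ by a bounded factor, because $|\chi_\eta'|\le\eta^{-1/2}$. So (14) holds throughout $U$, and the local minimax risk is $(1+O(\omega_i))/\mathcal I_i(t)$.

If $\nu<1$, then $J(0)=0$. In a nearly homogeneous population, accurate publications therefore make the network uninformative. The next theorem gives the order of this loss.

**Theorem 4.10 (Optimal rate without dispersion).** *For a publication rule, put*
$$
\mathcal L_t=\sup_{x\in[0,M]^N}\frac1{Nt}\sum_{s=1}^t\sum_{j=1}^N\mathbb E(y_j(s)-x_j)^2 .
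$$
*Algorithm 1 has $\mathcal L_t\le C(t^{-1}+m_t^{-1/2})$. If $\nu<1$, every rule has $\mathcal L_t\ge c\,(t^{-1}+(1-\nu)m_t^{-1/2})$.*

*Proof.* The upper bound follows from (10) and (4). The first publication does not depend on $x$. Comparing $x=(0,\dots,0)$ with $x=(M,\dots,M)$ therefore gives $\mathcal L_t\ge M^2/(4t)$.

Now give the scores independent sine priors on $[0,M\delta_t]$. Let $\bar{\mathcal L}\le\mathcal L_t$ be the resulting average loss. We have $J(d)\le\nu d^2/(1-\nu)$ and $(x_i-y_j)^2\le2M^2\delta_t^2+2(x_j-y_j)^2$. Apply Lemma 4.8 to each estimator $y_i(s)$, $s\le t$, and average. Since $N\le\frac32(N-1)$,
$$
\bar{\mathcal L}\ge\Big(\frac{4\pi^2}{M^2\delta_t^2}+\frac{2M^2\delta_t^2+3\bar{\mathcal L}}{(1-\nu)\delta_t^4}\Big)^{-1}.
$$
Either $\bar{\mathcal L}\ge\delta_t^2$, or this inequality gives $\bar{\mathcal L}\ge c(1-\nu)\delta_t^2$. ∎

Thus, for $\nu<1$, a lender who publishes its estimates cannot have MSE $O(1/m_t)$ uniformly over all populations. Some condition like Assumption 2 is necessary.

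#### 4.3.3. The uniform population

We return to Assumption 3 and start Algorithm 1 from the projections of the $\tilde x_j(0)$ onto $[0,M]$. Let $F_1$ be the law of such a projection for $j\ne i$, and let $F_s$ be uniform on $[0,M]$ for $s\ge2$. Expectations now also average over the population and the initial estimates. Put
$$
\gamma(\nu)=\frac{\mathrm{Li}_{3/2}(\nu)}{\nu}=\sum_{k\ge1}\frac{\nu^{k-1}}{k^{3/2}}>1 .
$$

**Corollary 4.11.** *Under Assumption 3, for fixed $\nu$ and $t$,*
$$
\limsup_{N\to\infty}\ \mathbb E[n_i(t)]\;\mathbb E(\hat x_i(t)-x_i)^2\le\Gamma_t:=\frac{\int p(x_i-y)\,dF_t(y)}{\sum_{s=1}^t\int J(x_i-y)\,dF_s(y)} .
$$
*If $M\ge6$ and $t\ge2$, then*
$$
\Gamma_t\le\frac{2.07}{(t-1)\gamma(\nu)}\ \text{ for all }x_i\in(0,M),\qquad\Gamma_t\le\frac{1.04}{(t-1)\gamma(\nu)}\ \text{ for }x_i\in[3,M-3].
$$
*For every $t\ge1$, $\Gamma_t\to1/(t\gamma(\nu))$ as $\min(x_i,M-x_i)\to\infty$.*

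*Proof.* Reflecting $\tilde x_j(0)$ repeatedly into $[0,M]$ gives a uniform variable, and the projection is at least as far from $M/2$ as the reflection. Since $F_1$ is symmetric about $M/2$, its variance is at least $M^2/12$. By Hoeffding's inequality, all $\sigma_k(x)$ and $\sigma_k(\hat x(0))$ exceed $M/4$ outside an event of exponentially small probability. That event contributes $o(1/N)$ to the MSE. Off it, $y(1)=\hat x(0)$, Theorem 4.6 applies, and $N$ times the conditional MSE is bounded.

By the law of large numbers, $\mathcal I_i(t)/N$ converges to the denominator of $\Gamma_t$. Moreover, $\chi_\eta$ increases with $\eta$. Hence, for each fixed $\eta$, almost surely
$$
\limsup_{N\to\infty}\omega_i(t,\delta_t)\le\max_{s\le t}\int\chi_\eta(x_i-y)\,dF_s(y).
$$
The right side tends to zero with $\eta$, because no $F_s$ has an atom at $x_i$. Also, $\mathbb E[n_i(t)]/N$ converges to the numerator of $\Gamma_t$; for $t\ge2$ this uses (10) and the Lipschitz continuity of $p$. Dominated convergence gives the first claim.

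For $d\ne0$ we have $J(d)=\sum_{k\ge1}\nu^kd^2e^{-kd^2/2}$. Since $\int_0^3u^2e^{-u^2/2}du>0.97\sqrt{\pi/2}$, termwise integration gives
$$
\int_{\mathbb R}p=\nu\sqrt{2\pi},\qquad\int_{\mathbb R}J=\nu\sqrt{2\pi}\,\gamma(\nu),\qquad\int_0^3J\ge\frac{0.97}2\int_{\mathbb R}J .
$$
For $M\ge6$, the interval $[x_i-M,x_i]$ contains $[0,3]$ or $[-3,0]$. It contains both if $x_i\in[3,M-3]$. Dropping the term $s=1$ from the denominator proves the two numerical bounds.

Finally, the measure $M\,dF_1$ has atoms of mass at most $\sqrt{P_0}$ at the endpoints. On $(0,M)$ it has density $\Phi(y/\sqrt{P_0})-\Phi((y-M)/\sqrt{P_0})\le1$. This density tends to one near $x_i$ as $\min(x_i,M-x_i)\to\infty$. Dominated convergence gives the last claim. ∎

## 5. Numerical illustration

The numbers in this section are evaluations of the formulas above, not simulations.

| $\nu$ | 0.1 | 0.5 | 0.9 | 1 |
|---|---|---|---|---|
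| $\gamma(\nu)$ | 1.037 | 1.250 | 1.794 | 2.612 |

For $M\ge6$, Corollary 4.11 gives $\Gamma_t<1$ for all $x_i\in(0,M)$ when $t\ge4$, and already when $t\ge2$ if $\nu=1$.

The experiments of Li et al. (2020) use $\nu=1$ and $t=15$. In the bulk, our limiting MSE is then below the inverse degree by a factor of about $39$. Their proof identifies the MSE with the nominal variance $\tilde P_i(t)$ of (5), which is about $1/(t\,n_i(t))$. Our error is below this smaller quantity as well, by the factor $2.61$.

For $M=15$ and $P_0=1$, Proposition 3.1 gives $\beta(1)\approx0.29$ and $\beta(3)\approx0.030$. At the edge of the middle class, the squared limiting error of (5) thus exceeds the inverse degree once the degree passes about $1100$. This is consistent with the good behavior reported there for $N\le100$.

## 6. Discussion and conclusion

### 6.1. Discussion

The overrating of weak clients and the underrating of strong ones, observed by Li et al. (2020), come from neighbor averaging. They are not an unavoidable cost of using networked data. Algorithm 1 is consistent across the whole score range and needs no separate treatment of different classes of clients.

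The results have some limits. Our constants grow exponentially in $M^2$, and the exponent $1/8$ in the remainder is not claimed to be optimal. At $\nu=1$, the sharp constant requires that few scores be nearly tied with $x_i$, and we have not determined the minimax rate without dispersion. Corollary 4.7 uses one network at a time, so the best constant for slowly moving scores also remains open.

### 6.2. Conclusion

This paper has determined, to first order, how precisely constant credit scores can be learned from a homophily network that reacts to their publication. Firstly, one recursive algorithm attains the information bound for every client of a dispersed population, with a guarantee for each finite $N$ and $t$. Secondly, no rule that publishes accurate scores has a smaller local minimax constant. Finally, for $\nu<1$ the same algorithm attains the optimal worst-case publication error when nothing is assumed about the population.
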